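\documentclass{article}
\usepackage[a4paper, left=3cm, right=3cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tG}{\widetilde G}
\newcommand{\tGam}{\widetilde\Gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Subsampled Symplectic Basis Generation:\\
Square-Root Gram Recovery and Near-Optimal Snapshot Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized variants of the complex SVD (cSVD) can build an ortho-symplectic basis in a single pass, but they still process every snapshot. We ask how many snapshots have to be read at all when they form a trajectory of a linear Hamiltonian system of Schr\"odinger or wave type. We answer this question up to factors that are polylogarithmic in the trajectory length and in the inverse of an additive tolerance. First, $\tO(\sqrt k)$ snapshots, taken at random times fixed before the simulation, determine the whole snapshot Gram matrix up to a spectral-norm error $\tau_k/k$, where $\tau_k$ is the squared rank-$k$ cSVD error. Hence the $n$ leading singular values and $(1+\varepsilon)$-optimal temporal modes are obtained from $\tO(\sqrt{n/\varepsilon})$ snapshots, asymptotically far fewer than the rank. No separation of frequencies and no access to the system operator are needed. Second, the recovered Gram matrix replaces the second pass of the randomized cSVD and gives a $(1+\varepsilon)$-optimal ortho-symplectic basis from $\tO(n/\varepsilon)$ prescribed snapshots. We prove matching lower bounds for both counts, which also hold for adaptive algorithms. The first result applies to all Hermitian Toeplitz-plus-Hankel matrices.
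\end{abstract}

\section{Introduction}

Symplectic model order reduction (MOR) projects a Hamiltonian system onto a symplectic subspace, so that the reduced system is again Hamiltonian. The cSVD \cite{Peng} computes the best ortho-symplectic basis for a given snapshot matrix. Its randomized variant, the rcSVD \cite{rcSVD}, needs two passes over the data. Herkert, Haasdonk and Fehr \cite{HHF} removed the second pass by adding a left sketch. Their method, Ops-rcSVD, applies two random maps to every snapshot as it is generated.

For an arbitrary matrix one full pass is unavoidable, because an unread column may dominate all others. The snapshots in \cite{HHF} are not arbitrary, however. They come from conservative linear flows, a fact that is used there to bound trajectory errors but plays no role in the basis construction. This suggests asking how far below one pass one can go.

Snapshot times have been chosen by optimization \cite{KV} and, for dissipative problems, at random \cite{Schleuss}. For unitary flows a general bound follows from known tools. The leverage scores of Fourier matrices admit a priori bounds \cite{ChenPrice,Avron}, and sampling by ridge leverage scores preserves all rank-$n$ projection errors \cite{CMM}. Together these give a $(1+\varepsilon)$-optimal basis from $\tO(n/\varepsilon^2)$ snapshots. This approach takes the SVD of the sampled columns, so it cannot produce more nonzero singular values than it has snapshots.

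More information is contained in the inner products between the samples. The Gram matrix of wave or Chebyshev iterates is Toeplitz-plus-Hankel, as is well known in filter diagonalization and data-driven reduced modeling \cite{MT,Druskin}. Moreover, $\ell$ times can have about $\ell^2$ distinct differences. In array processing this is used to identify a positive semidefinite Toeplitz matrix of exact rank $k$ from a principal submatrix of order $\mathcal O(\sqrt k)$ \cite{PalVaid,QiaoPal}. The stability results of this kind that we know of need separated frequencies \cite{QiaoPal} or frequencies on a grid \cite{HRS,Lawrence}. The closest one is due to Lawrence, Li, Musco and Musco \cite{Lawrence}, who analyze random sparse rulers for circulant matrices. For general approximately low-rank positive semidefinite Toeplitz matrices, the bounds of \cite{Eldar,Kapralov,MuscoSheth} involve a number of indices that is at least linear in $k$. For instance, the relative-error algorithm of \cite{Kapralov} reads $\tO(k^2)\operatorname{poly}(1/\varepsilon)$ entries. Snapshot matrices require this general case, since they are only approximately of low rank and their frequencies may cluster.

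Our contributions are the following.
\begin{enumerate}
\item We recover every Hermitian Toeplitz-plus-Hankel matrix $G$ from a random principal submatrix of order $\tO(\sqrt k)$, with spectral-norm error at most $\|G-G_k\|_F/\sqrt k$ plus a prescribed tolerance (Theorem~\ref{thm:gram}). For snapshots this yields $n$ singular values and near-optimal temporal modes from $\tO(\sqrt{n/\varepsilon})$ columns.
\item We use the recovered matrix in place of the second pass of the rcSVD, or of the left sketch of Ops-rcSVD. The resulting subsampled cSVD is $(1+\varepsilon)$-optimal and reads $\tO(n/\varepsilon)$ snapshots at times that do not depend on the system (Theorem~\ref{thm:basis}).
\item We show that $\Omega(\sqrt k)$ and $\Omega(n/\varepsilon)$ snapshots are necessary for the two tasks (Theorem~\ref{thm:lower}).
\end{enumerate}

These results concern data access. The time integration itself is not shortened, the constants are large, and we report no numerical experiments.

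Section~\ref{sec:background} fixes the setting. Section~\ref{sec:gram} treats the recovery of the Gram matrix and Section~\ref{sec:basis} the basis construction. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes. A sampling estimate is deferred to the appendix.

\section{Background on the complex SVD and snapshot sampling}
\label{sec:background}

We write $[m]=\{1,\dots,m\}$ with $m\ge2$. For a matrix $A$, we denote its singular values by $\sigma_1(A)\ge\sigma_2(A)\ge\dots$, padded with zeros, and a rank-$k$ truncated SVD by $A_k$. We set $\tau_k(A):=\sum_{j>k}\sigma_j(A)^2$. The symbol $\tO$ hides fixed powers of $\log m$, $\log(1/\eta)$ and $\log(1/\delta)$, where $\eta,\delta\in(0,1/2]$ are an additive tolerance and a failure probability.

\subsection{Hamiltonian trajectories and the complex SVD}

Consider $\dot x=J_{2N}Hx$ with $H=H^\top\in\mathbb R^{2N\times2N}$ and the canonical Poisson matrix $J_{2N}$. Let $x_j=[q_j^\top,p_j^\top]^\top$, $j\in[m]$, be the states of one trajectory with constant time step $\Delta t$. The real and complex snapshot matrices are
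\[
X_s:=[x_1,\dots,x_m],\qquad Y:=[y_1,\dots,y_m]\in\C^{N\times m},\qquad y_j:=q_j+\mathrm ip_j.
\]
We assume $Y\ne0$ and abbreviate $\sigma_j:=\sigma_j(Y)$ and $\tau_k:=\tau_k(Y)$. The ortho-symplectic matrices in $\mathbb R^{2N\times2n}$ are those of the form
\[
V=\mathcal M(U):=\begin{bmatrix}\operatorname{Re}U&-\operatorname{Im}U\\ \operatorname{Im}U&\operatorname{Re}U\end{bmatrix},\qquad U\in\C^{N\times n},\quad U^*U=I_n,
\]
and they satisfy
\begin{equation}\label{eq:realcomplex}
\|(I-VV^\top)X_s\|_F=\|(I-UU^*)Y\|_F,
\end{equation}
see \cite{Peng,HHF}. The smallest possible squared error is therefore $\tau_n$, and the cSVD attains it.

\begin{definition}[Cosine recurrence]
The snapshots satisfy a \emph{cosine recurrence} if there is a Hermitian matrix $C$ with $\|C\|_2\le1$ such that
\begin{equation}\label{eq:rec}
y_{j+1}+y_{j-1}=2Cy_j,\qquad 1<j<m.
\end{equation}
\end{definition}

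This is our only assumption on the dynamics. The algorithms do not use $C$.

\begin{lemma}[Systems of Schr\"odinger and wave type]\label{lem:examples}
For the exact flow and for the implicit midpoint rule, \eqref{eq:rec} holds if
\begin{enumerate}
\item[(i)] $H$ commutes with $J_{2N}$, or
\item[(ii)] $H=\diag(K_1,K_2)$ with commuting positive semidefinite $K_1,K_2\in\mathbb R^{N\times N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the one-step propagator, so that $x_{j+1}+x_{j-1}=(S+S^{-1})x_j$. In case (i), $S$ is orthogonal and commutes with $J_{2N}$. It thus acts on $q+\mathrm ip$ as a unitary matrix, whose Hermitian part is $C$. In case (ii), $(J_{2N}H)^2=-\diag(K,K)$ with $K=K_1K_2\succeq0$. Hence $S+S^{-1}=2\diag(C,C)$, where $C=\cos(\Delta t\,K^{1/2})$ for the exact flow and $C=(4I-\Delta t^2K)(4I+\Delta t^2K)^{-1}$ for the midpoint rule.
\end{proof}

Both model problems of \cite{HHF}, the Schr\"odinger equation and the LC network, are covered for every mesh and parameter value. For an arbitrary $H\succ0$, the vectors $H^{1/2}x_j$ form an orbit of an orthogonal matrix. Section~\ref{sec:gram} then applies with the energy inner product.

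\subsection{Structure of the snapshot Gram matrix}

Let $\mathcal L$ be the space of matrices $D\in\C^{m\times m}$ that satisfy d'Alembert's parallelogram rule
\begin{equation}\label{eq:par}
D_{a,b}=D_{a+s,b+s}+D_{a+t,b-t}-D_{a+s+t,b+s-t}
\end{equation}
for all integers $a,b,s,t$ such that the four index pairs lie in $[m]^2$. It contains all sums of a Toeplitz and a Hankel matrix. It is invariant under transposition and under reversal of the row order or of the column order.

\begin{lemma}[Parallelogram rule for snapshots]\label{lem:gram}
Under \eqref{eq:rec}, the Gram matrix $G:=Y^*Y$ belongs to $\mathcal L$.
\end{lemma}

\begin{proof}
Both $G_{a,b}+G_{a+2,b}$ and $G_{a+1,b+1}+G_{a+1,b-1}$ equal $2y_{a+1}^*Cy_b$. Thus the mixed second difference of $(s',t')\mapsto G_{a+s'+t',b+s'-t'}$ vanishes on every unit cell on which this function is defined. By convexity it is defined on the lattice rectangle with opposite corners $(0,0)$ and $(s,t)$. Summing over the cells of this rectangle gives \eqref{eq:par}.
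\end{proof}

\subsection{Sampling matrices and flat vectors}

All snapshot times are drawn from the distribution
\[
\pi_j:=\frac1{h\,d_j},\qquad d_j:=\min\{j,m+1-j\},\qquad h:=\sum_{j=1}^m\frac1{d_j}\le2+2\ln m.
\]
Distributions of this shape are used in \cite{ChenPrice,Avron}. A \emph{sampling matrix of width $\ell$} is a matrix $\Omega\in\mathbb R^{m\times\ell}$ with independent columns, each equal to $e_j/\sqrt{\ell\pi_j}$ with probability $\pi_j$. Then $\E\,\Omega\Omega^\top=I_m$, and forming $Y\Omega$ requires at most $\ell$ snapshots. We call a unit vector $u\in\C^m$ \emph{flat} if $|u_j|^2\le1/d_j$ for all $j$.

\begin{lemma}[Two-sided sampling]\label{lem:var}
Let $\Omega,\Omega'$ be independent sampling matrices of width $\ell$, let $u,v$ be flat, and let $D\in\C^{m\times m}$ be arbitrary. Then
\[
\E\bigl|u^*\Omega\Omega^\top D\,\Omega'\Omega'^\top v-u^*Dv\bigr|^2\le\frac{2h}{\ell}\|D\|_2^2+\frac{h^2}{\ell^2}\|D\|_F^2 .
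\]
\end{lemma}

\begin{proof}
The vectors $f:=\Omega\Omega^\top u-u$ and $g:=\Omega'\Omega'^\top v-v$ are independent and centered. Flatness gives
\[
\E ff^*=\frac1\ell\bigl(\diag(|u_j|^2/\pi_j)-uu^*\bigr)\preceq\frac h\ell I,
\]
and likewise for $g$. The error is the sum of the uncorrelated terms $f^*Dv$, $u^*Dg$ and $f^*Dg$. The first two have second moments at most $(h/\ell)\|D\|_2^2$. For the third,
$\E|f^*Dg|^2\le(h/\ell)\,\E\|Dg\|_2^2\le(h/\ell)^2\|D\|_F^2$.
\end{proof}

The square root in our results comes from this lemma. If $\|D\|_F^2\le k\|D\|_2^2$, a width of order $h\sqrt k$ already makes the error small compared with $\|D\|_2$.

\section{Square-root Gram recovery}
\label{sec:gram}

\subsection{Construction and algorithm}

Lemma~\ref{lem:var} only estimates bilinear forms in flat vectors. The next proposition shows that polynomially many of them determine a matrix in $\mathcal L$, and that a \emph{uniform} error in these numbers causes only a comparable \emph{spectral-norm} error. It is related in spirit to the testing of Hankel operators on reproducing kernels \cite{Bonsall} and to the splitting of symbols in \cite{Rochberg}.

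\begin{proposition}[Stable synthesis from flat tests]\label{prop:synth}
There are a family $\mathcal F$ of at most $96m^2$ pairs of flat vectors and an explicit linear map $\Phi:\C^{\mathcal F}\to\C^{m\times m}$ such that
\begin{align}
\Phi\bigl((u^*Dv)_{(u,v)\in\mathcal F}\bigr)&=D&&\text{for all }D\in\mathcal L,\label{eq:reproduce}\\
\|\Phi(z)\|_2&\le\gamma\|z\|_\infty&&\text{for all }z\in\C^{\mathcal F},\label{eq:stable}
\end{align}
where $\gamma:=288\log_2(m+1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: Partition.} Assign to $(a,b)\in[m]^2$ the scale $i\ge0$ for which $2^i\le\max\{d_a,d_b\}<2^{i+1}$. Since $2^i\le(m+1)/2$, there are at most $\log_2(m+1)$ scales. The pairs of scale $i$ form the two disjoint product sets
\[
\{d_a<2^{i+1}\}\times\{2^i\le d_b<2^{i+1}\},\qquad\{2^i\le d_a<2^{i+1}\}\times\{d_b<2^i\}.
\]
Splitting both factors at $(m+1)/2$ gives at most eight rectangles per scale. We define tests and the entries of $\Phi(z)$ separately for each rectangle.

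Transposition and the two reversals preserve $\mathcal L$ and the spectral norm, and they turn flat tests into flat tests. We may therefore assume that all pairs in the rectangle satisfy
\[
1\le a<2^{i+1},\qquad 2^i\le b<2^{i+1},\qquad a,b\le(m+1)/2.
\]

\emph{Step 2: Definition on one rectangle.} Put $L:=\min\{m,3\cdot2^i\}$ and $w:=\max\{1,2^{i-2}\}$, so that $w\le L\le12w$. Let $\omega$ be a primitive $L$-th root of unity. For $\xi\in\mathbb Z_L$, let $f_\xi\in\C^m$ have entries $L^{-1/2}\omega^{\xi j}$ for $j\le L$ and zero otherwise. These vectors are flat because $d_j\le L$ on their support. The tests for the rectangle are the $L^2$ pairs $(f_\xi,f_\zeta)$. Given numbers $z_{\xi\zeta}$, set
\[
M_{a,b}:=\frac1L\sum_{\xi,\zeta\in\mathbb Z_L}z_{\xi\zeta}\,\omega^{\xi a-\zeta b},\qquad a,b\in\mathbb Z.
\]
Let $s,t$ be independent, each distributed as the sum of two independent uniform variables on $\{0,\dots,w-1\}$. On the rectangle we define
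\begin{equation}\label{eq:phi}
\Phi(z)_{a,b}:=\E\bigl[M_{a+s,b+s}+M_{a+t,b-t}-M_{a+s+t,b+s-t}\bigr].
\end{equation}

\emph{Step 3: Reproduction.} If $z_{\xi\zeta}=f_\xi^*Df_\zeta$, Fourier inversion gives $M=D$ on $[L]^2$. We have $s+t\le4w-4\le2^i-1$. Hence every index in \eqref{eq:phi} is at least $1$, less than $3\cdot2^i$, and at most $(m+1)/2+2^i-1\le m$. All indices thus lie in $[L]$, and \eqref{eq:par} yields \eqref{eq:reproduce}.

\emph{Step 4: Stability.} Let $\varphi(\xi):=\E\,\omega^{\xi s}$. Then $|\varphi|\le1$, and Parseval's identity gives
\[
\sum_{\xi\in\mathbb Z_L}|\varphi(\xi)|=\sum_{\xi\in\mathbb Z_L}\Bigl|\frac1w\sum_{r=0}^{w-1}\omega^{\xi r}\Bigr|^2=\frac Lw\le12 .
\]
The right-hand side of \eqref{eq:phi} makes sense for all $(a,b)\in[L]^2$. In the Fourier basis, the resulting $L\times L$ matrix has the entries
\[
z_{\xi\zeta}\bigl(\varphi(\xi-\zeta)+\varphi(\xi+\zeta)-\varphi(\xi-\zeta)\varphi(\xi+\zeta)\bigr).
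\]
Its absolute row and column sums are at most $36\|z\|_\infty$, and hence so is its spectral norm. The block of $\Phi(z)$ is a submatrix and obeys the same bound. Summing over the rectangles proves \eqref{eq:stable}. The number of tests is at most $8\sum_i9\cdot4^i\le96m^2$.
\end{proof}

Applied once to $G$, the two results give an error proportional to $\|G\|_2$. To reach the level of the singular-value tail, Algorithm~\ref{alg:gram} subtracts a low-rank approximation from the previous iteration and samples only the residual. Median estimation of a residual is a standard device in sparse Fourier transforms, see for example \cite{IK}. Alternating between linear structure and low rank goes back to Cadzow \cite{Cadzow}.

We use the parameters
\[
\ell_0:=\bigl\lceil\max\{576\,h\gamma^2,\;34\,h\gamma\sqrt k\}\bigr\rceil,\qquad n_{\rm it}:=\lceil\log_2(1/\eta)\rceil,
\]
and let $n_{\rm rep}$ be the least odd integer not below $8\ln(96m^2n_{\rm it}/\delta)$. Medians of complex numbers are taken separately in the real and imaginary parts.

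\begin{algorithm}[ht]
\caption{Square-root Gram recovery}\label{alg:gram}
\begin{algorithmic}[1]
\Require Rank parameter $k\ge1$, tolerance $\eta$, failure probability $\delta$.
\Ensure Hermitian approximation $\tG$ of $G$.
\State Draw independent sampling matrices $\Omega_{ir},\Omega'_{ir}$ of width $\ell_0$ for $i\in[n_{\rm it}]$, $r\in[n_{\rm rep}]$.
\State Read $\Omega_{ir}^\top G\,\Omega'_{ir}$. For snapshots this is $(Y\Omega_{ir})^*(Y\Omega'_{ir})$.
\State $\tG\gets0$.
\For{$i=1,\dots,n_{\rm it}$}
\State $B\gets\tG_{2k}$.
\State $z_{uv}\gets u^*Bv+\operatorname{median}_r\;u^*\Omega_{ir}\Omega_{ir}^\top(G-B)\Omega'_{ir}\Omega'^\top_{ir}v$ for all $(u,v)\in\mathcal F$.
\State $\tG\gets\frac12\bigl(\Phi(z)+\Phi(z)^*\bigr)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Error analysis}

\begin{theorem}[Recovery from a principal submatrix of order $\tO(\sqrt k)$]\label{thm:gram}
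Let $G\in\mathcal L$ be Hermitian. Algorithm~\ref{alg:gram} reads only entries of a principal submatrix, chosen independently of $G$, of order at most
\[
2\ell_0n_{\rm rep}n_{\rm it}=\mathcal O\Bigl((\sqrt k+\log m)\log^2m\,\log\frac1\eta\,\log\frac{mn_{\rm it}}\delta\Bigr).
\]
With probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:main}
\|G-\tG\|_2\le\frac{\|G-G_k\|_F}{2\sqrt k}+\eta\|G\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\theta:=\|G-G_k\|_F/\sqrt k$, so that $\sigma_{2k+1}(G)\le\theta$. Let $\rho_i$ be the value of $\|G-\tG\|_2$ after iteration $i$, with $\rho_0=\|G\|_2$. We fix $i$ and condition on the samples of the earlier iterations. This fixes $B$ and $D:=G-B$.

By Weyl's inequality,
\[
\|D\|_2\le\rho_{i-1}+\sigma_{2k+1}(\tG)\le2\rho_{i-1}+\theta=:\beta .
\]
Since $B$ has rank at most $2k$, we also have $\sigma_{3k+j}(D)\le\sigma_{k+j}(G)$ for $j\ge1$. Therefore
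\[
\|D\|_F^2\le3k\beta^2+k\theta^2\le4k\beta^2 .
\]
By Lemma~\ref{lem:var} and the choice of $\ell_0$, each of the $n_{\rm rep}$ independent estimates of $u^*Dv$ has mean squared error at most
\[
\Bigl(\frac{2h}{\ell_0}+\frac{4kh^2}{\ell_0^2}\Bigr)\beta^2\le\Bigl(\frac\beta{12\gamma}\Bigr)^2 .
\]
Its error thus exceeds $\beta/(6\gamma)$ with probability at most $1/4$. By Hoeffding's inequality, this happens for half or more of the estimates with probability at most $e^{-n_{\rm rep}/8}$. Otherwise the error of the median is at most $\sqrt2\,\beta/(6\gamma)\le\beta/(4\gamma)$.

A union bound over $\mathcal F$ shows that, with probability at least $1-\delta/n_{\rm it}$,
\[
|z_{uv}-u^*Gv|\le\frac\beta{4\gamma}\qquad\text{for all }(u,v)\in\mathcal F .
\]
We now apply \eqref{eq:reproduce} to $G$; no structure is needed for $B$ or $D$. Together with \eqref{eq:stable} this gives $\|\Phi(z)-G\|_2\le\beta/4$. Taking the Hermitian part does not increase the error, so
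\[
\rho_i\le\tfrac12\rho_{i-1}+\tfrac14\theta .
\]
With probability at least $1-\delta$ this holds for every $i$. Then $\rho_{n_{\rm it}}\le\theta/2+2^{-n_{\rm it}}\|G\|_2$, which implies \eqref{eq:main}.
\end{proof}

For snapshots it is convenient to express the error through the cSVD tail. We set
\begin{equation}\label{eq:lamstar}
\lambda_*:=\frac{\tau_k}k+\eta\sigma_1^2,\qquad\text{and note that}\qquad\sigma_{2k+1}^2\le\frac{\tau_k}k\le\lambda_* .
\end{equation}

\begin{corollary}[Singular values and temporal modes]\label{cor:spec}
Assume \eqref{eq:rec} and run Algorithm~\ref{alg:gram} on $G=Y^*Y$ with rank parameter $2k$. This reads $\tO(\sqrt k)$ snapshots. With probability at least $1-\delta$, we have $\|G-\tG\|_2\le\lambda_*$, and the following statements hold for all $j,n\in[m]$.
\begin{enumerate}
\item[(i)] The $j$-th largest eigenvalue $\tilde\lambda_j$ of $\tG$ satisfies $|\tilde\lambda_j-\sigma_j^2|\le\lambda_*$.
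\item[(ii)] If $Z\in\C^{m\times n}$ consists of orthonormal eigenvectors for $\tilde\lambda_1,\dots,\tilde\lambda_n$, then
\begin{equation}\label{eq:temporal}
\|Y(I-ZZ^*)\|_F^2\le\tau_n+2n\lambda_* .
\end{equation}
\item[(iii)] If all snapshots have the same norm $r$, as in Lemma~\ref{lem:examples}(i), then $mr^2-\sum_{j\le n}\tilde\lambda_j$ differs from $\tau_n$ by at most $n\lambda_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\|G-G_{2k}\|_F^2\le\sigma_{2k+1}^2\tau_{2k}\le\tau_k^2/k$. Lemma~\ref{lem:gram} and Theorem~\ref{thm:gram} therefore give $\|G-\tG\|_2\le\lambda_*$. Weyl's inequality gives (i), and (iii) follows by summation. Finally,
\[
\|Y(I-ZZ^*)\|_F^2=\tr G-\tr Z^*GZ\le\tr G-\sum_{j\le n}\tilde\lambda_j+n\lambda_*\le\tau_n+2n\lambda_* .\qedhere
\]
\end{proof}

For $0<\varepsilon\le1$ and $k=\lceil2n/\varepsilon\rceil$, the bound \eqref{eq:temporal} is at most $(1+\varepsilon)\tau_n+2n\eta\sigma_1^2$. The accuracy $\tau_k/k$ is the one that Frequent Directions guarantees for a Gram matrix with a sketch of size $2k$ after reading all of the data \cite{FD}.

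\begin{corollary}[Low-rank approximation of structured matrices]\label{cor:lra}
Let $G\in\mathcal L$ be Hermitian, $n\in[m]$ and $0<\varepsilon\le1$. From a principal submatrix of order $\tO(\sqrt n/\varepsilon)$ one can compute a matrix $B$ of rank at most $n$ such that, with probability at least $1-\delta$,
\[
\|G-B\|_F\le(1+\varepsilon)\|G-G_n\|_F+\eta\|G\|_2 .
\]
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:gram} with $k=\lceil2n/\varepsilon^2\rceil$ and tolerance $\eta/\sqrt{8n}$, and let $B:=\tG_n$. Write $e:=\|G-B\|_F$ and $t:=\|G-G_n\|_F$. Expanding the inequality $\|\tG-B\|_F^2\le\|\tG-G_n\|_F^2$ gives
\[
e^2-t^2\le2\bigl|\tr\bigl((\tG-G)(B-G_n)\bigr)\bigr|\le2\sqrt{2n}\,\|\tG-G\|_2\,(e+t),
\]
because $B-G_n$ has rank at most $2n$. Thus $e\le t+\sqrt{8n}\,\|\tG-G\|_2$, and \eqref{eq:main} completes the proof.
\end{proof}

This reads $\tO(n/\varepsilon^2)$ entries, compared with $\tO(n^2)\operatorname{poly}(1/\varepsilon)$ in \cite{Kapralov}, and it does not require definiteness. Unlike the output of \cite{Kapralov}, $B$ is not Toeplitz, and unlike \cite{MuscoSheth} we do not obtain a running time sublinear in $m$.

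\section{Subsampled cSVD}
\label{sec:basis}

\subsection{Construction and algorithm}

The rcSVD forms a range sketch $A=Y\Omega$ and uses its second pass to compute the coordinates of all snapshots in the range of $A$. This amounts to computing
\[
A^*Y=\Omega^\top G .
\]
We take $\Omega$ to be a sampling matrix and replace $G$ by $\tG$. Two further choices control the effect of this replacement. A ridge term prevents the small singular values of $A$ from amplifying the error in $\tG$. In addition, the truncation to rank $n$ uses the temporal modes of $\tG$, which makes the truncation error and the sampling error orthogonal. In Algorithm~\ref{alg:basis}, $c$ is the absolute constant of Proposition~\ref{prop:ridge} below.

\begin{algorithm}[ht]
\caption{Subsampled cSVD}\label{alg:basis}
\begin{algorithmic}[1]
\Require Target rank $n\le\min\{N,m\}$, accuracy $\varepsilon\in(0,1]$, tolerance $\eta_0\in(0,1/2]$.
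\Ensure Ortho-symplectic basis matrix $V\in\mathbb R^{2N\times2n}$.
\State $k\gets\lceil22n/\varepsilon\rceil$, $\eta\gets\eta_0/(22n)$, $\delta\gets1/40$, $\ell\gets\lceil c\,kh\ln(4m/\delta)\rceil$.
\State Draw a sampling matrix $\Omega$ of width $\ell$ and, independently, the sampling matrices of Algorithm~\ref{alg:gram} with rank parameter $2k$.
\State Simulate once, keep only the selected snapshots, and set $A\gets Y\Omega$.
\State Compute $\tG$ by Algorithm~\ref{alg:gram} and $Z\in\C^{m\times n}$ as in Corollary~\ref{cor:spec}(ii).
\State $\lambda\gets\tau_k(A)/k+\eta\|A\|_2^2$ and $X\gets A(A^*A+\lambda I)^{\dagger}\,\Omega^\top\tG Z$.
\State Choose $U\in\C^{N\times n}$ with $U^*U=I_n$ and $\operatorname{range}(X)\subseteq\operatorname{range}(U)$. Set $V\gets\mathcal M(U)$.
\end{algorithmic}
\end{algorithm}

\subsection{Error analysis}

The range sketch needs only constant accuracy, and this is why its width is proportional to $1/\varepsilon$. The required estimate is proved in Appendix~\ref{app:ridge}.

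\begin{proposition}[Constant-accuracy range sketch]\label{prop:ridge}
There is an absolute constant $c$ with the following property. Assume \eqref{eq:rec}, let $\lambda_*$ be given by \eqref{eq:lamstar}, and let $\Omega$ be a sampling matrix of width $\ell\ge c\,kh\ln(4m/\delta)$. Set $A:=Y\Omega$ and $\lambda:=\tau_k(A)/k+\eta\|A\|_2^2$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:ridge}
\tfrac12\lambda_*\le\lambda\le\tfrac32\lambda_*\qquad\text{and}\qquad AA^*+\lambda I\succeq\tfrac{15}{16}YY^* .
\end{equation}
\end{proposition}

\begin{theorem}[Projection error of the subsampled cSVD]\label{thm:basis}
Assume \eqref{eq:rec}. Algorithm~\ref{alg:basis} reads
\[
\mathcal O\bigl(n\varepsilon^{-1}\log^2m\bigr)+\tO\bigl(\sqrt{n/\varepsilon}\bigr)
\]
snapshots, at times that are independent of the trajectory. With probability at least $9/10$,
\begin{equation}\label{eq:basis}
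\|(I-VV^\top)X_s\|_F^2\le\tau_n+\varepsilon\,\tau_{\lceil22n/\varepsilon\rceil}+\eta_0\sigma_1^2\le(1+\varepsilon)\tau_n+\eta_0\sigma_1^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $E:=G-\tG$. Since $\Omega$ is independent of $E$ and $Z$, the conditional expectation of $\|\Omega^\top EZ\|_F^2$ is $\|EZ\|_F^2\le n\|E\|_2^2$. We combine Corollary~\ref{cor:spec}, Proposition~\ref{prop:ridge} and Markov's inequality. With probability at least $1-\frac1{40}-\frac1{40}-\frac1{20}$, the estimates \eqref{eq:temporal} and \eqref{eq:ridge} hold together with
\begin{equation}\label{eq:markov}
\|\Omega^\top EZ\|_F^2\le20\,n\lambda_*^2 .
\end{equation}
We work on this event, on which $\lambda>0$.

From $\Omega^\top G=A^*Y$ and $A(A^*A+\lambda I)^{-1}A^*=I-\lambda(AA^*+\lambda I)^{-1}$ we obtain
\[
YZ-X=\lambda(AA^*+\lambda I)^{-1}YZ+A(A^*A+\lambda I)^{-1}\Omega^\top EZ .
\]
By \eqref{eq:ridge},
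\[
\|\lambda(AA^*+\lambda I)^{-1}Y\|_2^2\le\lambda\,\|(AA^*+\lambda I)^{-1/2}Y\|_2^2\le\tfrac{16}{15}\lambda\le\tfrac85\lambda_* .
\]
The scalar inequality $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$ gives
\[
\|A(A^*A+\lambda I)^{-1}\|_2^2\le\frac1{4\lambda}\le\frac1{2\lambda_*}.
\]
With \eqref{eq:markov}, it follows that
\[
\|YZ-X\|_F^2\le\bigl(\sqrt{8/5}+\sqrt{10}\bigr)^2n\lambda_*\le20\,n\lambda_* .
\]
The columns of $XZ^*$ lie in $\operatorname{range}(U)$. Pythagoras' theorem and \eqref{eq:temporal} therefore yield
\begin{equation}\label{eq:pyth}
\|(I-UU^*)Y\|_F^2\le\|Y-XZ^*\|_F^2=\|Y(I-ZZ^*)\|_F^2+\|YZ-X\|_F^2\le\tau_n+22\,n\lambda_* .
\end{equation}
Since $22n\lambda_*\le\varepsilon\tau_k+\eta_0\sigma_1^2$, the claim follows from \eqref{eq:realcomplex}.
\end{proof}

\begin{remark}[Several training parameters]
Let $Y=[Y^{(1)},\dots,Y^{(M)}]$, where each block satisfies \eqref{eq:rec} with its own matrix $C$. Run Algorithm~\ref{alg:basis} on each block with $\delta=1/(40M)$. In the proof above, apply Markov's inequality once, to the sum of the $M$ terms $\|\Omega^\top EZ\|_F^2/\lambda_*$. Then \eqref{eq:pyth} holds after summation over the blocks. Since $\sum_\nu\tau_n(Y^{(\nu)})\le\tau_n(Y)$, the matrix $\widehat Y:=[X^{(\nu)}(Z^{(\nu)})^*]_\nu$ satisfies
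\[
\|Y-\widehat Y\|_F^2\le(1+\varepsilon)\tau_n(Y)+\eta_0\|Y\|_F^2
\]
with probability at least $9/10$. The cSVD basis of $[X^{(1)},\dots,X^{(M)}]$ is also that of $\widehat Y$. By the triangle inequality, its projection error on $Y$ is at most $\tau_n(Y)^{1/2}+2\|Y-\widehat Y\|_F$. For ensembles we thus obtain only a constant factor.
\end{remark}

\subsection{Computational cost, data access, and memory}

Table~\ref{tab:cost} lists the costs that depend on the state dimension $N$. For both algorithms they grow only polylogarithmically with the number of time steps. Algorithm~\ref{alg:gram} uses just $\tO(k)$ inner products of full-order vectors. Its remaining work consists of discrete Fourier transforms, medians and truncated SVDs of matrices of order at most $m$. A direct implementation needs $\tO(m^3)$ operations and $\tO(m^2)$ storage for this part when $k\le m$, so savings in arithmetic are confined to very large $N$.

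\begin{table}[ht]
\centering
\caption{Snapshot access and $N$-dependent costs for one trajectory, excluding time integration. Here $k\asymp n/\varepsilon$, and $p$ is the oversampling parameter of \cite{HHF}.}
\label{tab:cost}
\begin{tabular}{lccc}
\hline
&Ops-rcSVD&Algorithm~\ref{alg:gram}&Algorithm~\ref{alg:basis}\\
\hline
Output&basis&spectrum, temporal modes&basis\\
Snapshots read&$m$&$\tO(\sqrt k)$&$\tO(k)$\\
Operations&$\mathcal O(Nm(n+p+\log N))$&$\tO(Nk)$&$\tO(Nk^2)$\\
Storage&$\mathcal O(N(n+p))$&$\tO(N\sqrt k)$&$\tO(Nk)$\\
\hline
\end{tabular}
\end{table}

\section{Lower bounds on snapshot access}
\label{sec:lower}

We now consider arbitrary randomized algorithms that read at most $\ell$ snapshots and have no other access to the system. Each time may depend on the snapshots already read. It suffices to use \emph{unitary trajectories}, that is, $y_{j+1}=Wy_j$ with $W$ unitary. These are the exact flows in Lemma~\ref{lem:examples}(i).

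\begin{theorem}[Optimality of both snapshot counts]\label{thm:lower}
Let $\eta\le1/8$.
\begin{enumerate}
\item[(i)] Let $k\ge2$ divide $m$ and let $N\ge k$. If an algorithm estimates $\sigma_1^2$ within $\tau_k/k+\eta\sigma_1^2$ with probability at least $9/10$ for every unitary trajectory, then $\ell^2\ge\frac45(k-1)$.
\item[(ii)] Let $0<\varepsilon\le1$, let $n$ divide $m$, let $m\ge n/(8\varepsilon)$, and let $N$ be sufficiently large in terms of $n,m,\varepsilon$. Suppose that for every unitary trajectory an algorithm returns, with probability at least $9/10$, a matrix $U\in\C^{N\times n}$ with $U^*U=I_n$ and
\[
\|(I-UU^*)Y\|_F^2\le(1+\varepsilon)\tau_n+\eta\sigma_1^2 .
\]
Then $\ell>n/(32\varepsilon)$, even if the algorithm is given $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we multiply a fixed trajectory by a Haar-distributed unitary matrix. Conditionally on the snapshots read so far, the law of the trajectory is then invariant under all unitary maps that fix these snapshots. In particular, the conditional law of the next snapshot depends only on its norm and on its inner products with the earlier ones.

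(i) Let $(e_j)_{j\in\mathbb Z_k}$ be orthonormal. We compare the unitary trajectories
\[
y_j=\sqrt2\,e_j\qquad\text{and}\qquad y_j'=e_j+e_{j+d},
\]
where $d$ is uniform on $\mathbb Z_k\setminus\{0\}$. Both have $\tau_k=0$. Their values of $\sigma_1^2$ are $2m/k$ and $4m/k$, so the two sets of acceptable answers are disjoint. Their Gram matrices agree at $(a,b)$ unless $a-b\equiv\pm d\pmod k$.

By the observation above, the two runs can be coupled so that they coincide until such a pair of times has been requested. The run on the first trajectory is independent of $d$, and its times have fewer than $\ell^2$ nonzero differences. The runs thus differ with probability at most $\ell^2/(k-1)$. Correctness on both inputs forces this probability to be at least $4/5$.

(ii) Put $a:=8\varepsilon$ and $b:=m/n$, so that $ab\ge1$. Let $(e_j)_{j\in\mathbb Z_n}$ and $(g_j)_{j\in\mathbb Z_m}$ be jointly orthonormal, and consider the unitary trajectory $y_j=\sqrt a\,e_j+g_j$. After sorting the times by their residues modulo $n$, $G$ consists of $n$ diagonal blocks $F:=I_b+a\mathbf1\mathbf1^\top$. Hence
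\[
\sigma_1^2=\dots=\sigma_n^2=1+ab\le2ab,\qquad\tau_n=m-n .
\]
A successful output must therefore satisfy
\begin{equation}\label{eq:need}
\|U^*Y\|_F^2\ge n(1+ab)-\varepsilon m-2ab\eta\ge n+5\varepsilon m .
\end{equation}

Let $P$ be the orthogonal projector onto the span of the snapshots that were read. Consider a block in which a set $S$ of $s\ge1$ times was read. Its contribution to the nonzero squared singular values of $PY$ consists of the eigenvalues of $(F_{SS})^{-1}(F^2)_{SS}$. These are $1$, with multiplicity $s-1$, and
\[
\frac{1+(2a+a^2b)s}{1+as}\le1+a(1+ab)s\le1+2a^2bs .
\]
If $\ell\le n/(32\varepsilon)$, summing the $n$ largest of these values over all blocks gives
\[
\|U^*PY\|_F^2\le n+2a^2b\ell\le n+4\varepsilon m .
\]
By the conditional invariance, $\E\|U^*(I-P)Y\|_F^2\le n\|Y\|_F^2/(N-\ell)$, which tends to zero as $N\to\infty$. By the triangle inequality and Markov's inequality, the probability of \eqref{eq:need} also tends to zero. This contradicts the assumed success probability.
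\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a trajectory of Schr\"odinger or wave type, the two sides of the cSVD have different snapshot complexities. Up to logarithmic factors, the Gram matrix at accuracy $\tau_k/k$ requires $\sqrt k$ snapshots, whereas a $(1+\varepsilon)$-optimal ortho-symplectic basis of dimension $2n$ requires $n/\varepsilon$. Both counts are attained with times drawn before the simulation, and adaptivity cannot improve them by more than logarithmic factors. The information that the rcSVD obtains from its second pass therefore costs asymptotically fewer snapshots than the range sketch itself.

We have not determined the exact logarithmic factors or removed the additive tolerance. It also remains open whether $\tO(n/\varepsilon)$ snapshots per trajectory give the factor $1+\varepsilon$ for parametric ensembles, whose cross Gram matrices need not belong to $\mathcal L$.

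\section*{Appendix}
\appendix

\section{Range sampling under the cosine recurrence}
\label{app:ridge}

This appendix proves Proposition~\ref{prop:ridge}. We write $\Gamma:=YY^*$ and $\tGam:=AA^*$. The lemma below adapts the shift argument of \cite{ChenPrice,Avron} to \eqref{eq:rec}. The remaining steps follow the ridge leverage score analysis of \cite{CMM}.

\begin{lemma}[Ridge leverage scores]\label{lem:lev}
Under \eqref{eq:rec}, we have $y_j^*(\Gamma+\lambda_*I)^{-1}y_j\le60k/d_j$ for all $j\in[m]$.
\end{lemma}

\begin{proof}
The left-hand side is at most $1$, and \eqref{eq:rec} is invariant under reversal of time. We may thus assume $j=d_j\ge3$. Put $L:=\lfloor(j-1)/2\rfloor\ge j/4$, so that $j+2L\le m$.

The quantity to be bounded is the maximum of $|u^*y_j|^2$ subject to $u^*(\Gamma+\lambda_*I)u\le1$. Let $u$ be a maximizer and set $f(t):=u^*y_t$. By induction, \eqref{eq:rec} gives $y_{t+s}+y_{t-s}=2T_s(C)y_t$, where $T_s$ is the Chebyshev polynomial of degree $s$. For $s\in[L]$, the vector $u_s:=T_s(C)u$ therefore satisfies $\|u_s\|_2\le\|u\|_2$ and
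\[
u_s^*y_t=\tfrac12\bigl(f(t+s)+f(t-s)\bigr),\qquad j<t\le j+L .
\]
With $\Gamma':=\sum_{t=j+1}^{j+L}y_ty_t^*$, it follows that $u_s^*(\Gamma'+\lambda_*I)u_s\le1$. Testing with $u_s$ at the time $t=j+s$ gives
\[
\tfrac14|f(j)+f(j+2s)|^2\le y_{j+s}^*(\Gamma'+\lambda_*I)^{-1}y_{j+s}.
\]
Since $\Gamma'\preceq\Gamma$, the right-hand sides sum over $s\in[L]$ to
\[
\tr\Gamma'(\Gamma'+\lambda_*I)^{-1}\le\tr\Gamma(\Gamma+\lambda_*I)^{-1}\le k+\tau_k/\lambda_*\le2k .
\]
We also have $\sum_s|f(j+2s)|^2\le1$. The triangle inequality in $\C^L$ yields $\sqrt L\,|f(j)|\le2\sqrt{2k}+1$. Hence $|f(j)|^2\le15k/L\le60k/j$.
\end{proof}

We use the matrix Bernstein inequality \cite[Theorem~1.4]{Tropp} in the following form. If $S_1,\dots,S_\ell$ are independent centered Hermitian $d\times d$ matrices with $\|S_i\|_2\le b$ and $\|\sum_i\E S_i^2\|_2\le v$, then
\[
\mathbb P\Bigl[\bigl\|\textstyle\sum_iS_i\bigr\|_2\ge t\Bigr]\le2d\exp\Bigl(-\frac{t^2}{2v+2bt/3}\Bigr).
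\]

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Put $\alpha:=1/16$, $R:=60kh$ and $\Delta:=\tGam-\Gamma$. Let $j_1,\dots,j_\ell$ be the sampled times.

\emph{Step 1: Concentration.} The vectors $w_i:=(\Gamma+\lambda_*I)^{-1/2}y_{j_i}/\sqrt{\pi_{j_i}}$ lie in $\operatorname{range}(Y)$, whose dimension is at most $m$. They satisfy $\E w_iw_i^*\preceq I$, and $\|w_i\|_2^2\le R$ by Lemma~\ref{lem:lev}. We apply Bernstein's inequality to $S_i=(w_iw_i^*-\E w_iw_i^*)/\ell$ with $b=v=R/\ell$. Except with probability $2m\exp(-\ell\alpha^2/(3R))$, this gives
\begin{equation}\label{eq:conc1}
-\alpha(\Gamma+\lambda_*I)\preceq\Delta\preceq\alpha(\Gamma+\lambda_*I).
\end{equation}

Let $P$ project onto the leading $\min\{2k,N\}$ eigenvectors of $\Gamma$. By \eqref{eq:lamstar}, $I-P\preceq2\lambda_*(\Gamma+\lambda_*I)^{-1}$. The variables $\|(I-P)y_{j_i}\|_2^2/\pi_{j_i}$ thus lie in $[0,2R\lambda_*]$, and their mean is $\tau_{2k}\le k\lambda_*$. The case $d=1$ of Bernstein's inequality gives
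\begin{equation}\label{eq:conc2}
|\tr(I-P)\Delta|\le\alpha k\lambda_*
\end{equation}
except with probability $2\exp(-\ell\alpha^2/(5R))$. For a large enough absolute constant $c$, both estimates hold with probability at least $1-\delta$.

\emph{Step 2: The ridge parameter.} Let $\Pi$ be any orthogonal projector of rank at most $k$, and let $\Pi'$ project onto the sum of the ranges of $\Pi$ and $P$. Then
\[
I-\Pi=(I-P)+(\Pi'-\Pi)-(\Pi'-P).
\]
Here $\Pi'-\Pi\preceq I-\Pi$ and $\Pi'-P\preceq I-P$ are projectors of rank at most $2k$ and $k$, respectively. From \eqref{eq:conc1} and \eqref{eq:conc2} we obtain
\[
|\tr(I-\Pi)\Delta|\le\alpha k\lambda_*+\alpha\bigl(\tr(I-\Pi)\Gamma+2k\lambda_*\bigr)+2\alpha k\lambda_* .
\]
Minimizing over $\Pi$ gives $|\tau_k(A)-\tau_k|\le\alpha\tau_k+5\alpha k\lambda_*\le6\alpha k\lambda_*$. By \eqref{eq:conc1}, we also have
\[
\eta\,\bigl|\|A\|_2^2-\sigma_1^2\bigr|\le\eta\alpha(\sigma_1^2+\lambda_*)\le2\alpha\lambda_* .
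\]
Hence $|\lambda-\lambda_*|\le8\alpha\lambda_*=\lambda_*/2$. Finally, \eqref{eq:conc1} and $\lambda\ge\alpha\lambda_*$ imply $\tGam+\lambda I\succeq(1-\alpha)\Gamma$, which completes \eqref{eq:ridge}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Peng} L.~Peng and K.~Mohseni. Symplectic model reduction of Hamiltonian systems. \emph{SIAM Journal on Scientific Computing}, 38(1):A1--A27, 2016.

\bibitem{rcSVD} R.~Herkert, P.~Buchfink, B.~Haasdonk, J.~Rettberg, and J.~Fehr. Randomized symplectic model order reduction for Hamiltonian systems. In \emph{Large-Scale Scientific Computations}, LNCS 13952, pages 99--107. Springer, 2024.

\bibitem{HHF} R.~Herkert, B.~Haasdonk, and J.~Fehr. Randomized symplectic model reduction: One-pass basis construction and sketched Hamiltonian assembly. arXiv:2610.39893, 2026.

\bibitem{KV} K.~Kunisch and S.~Volkwein. Optimal snapshot location for computing POD basis functions. \emph{ESAIM: Mathematical Modelling and Numerical Analysis}, 44, 2010.

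\bibitem{Schleuss} J.~Schleu\ss{}, K.~Smetana, and L.~ter Maat. Randomized quasi-optimal local approximation spaces in time. \emph{SIAM Journal on Scientific Computing}, 45(3):A1066--A1096, 2023.

\bibitem{ChenPrice} X.~Chen and E.~Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019. arXiv:1711.10051.

\bibitem{Avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. In \emph{STOC}, 2019. arXiv:1812.08723.

\bibitem{CMM} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.

\bibitem{MT} V.~A. Mandelshtam and H.~S. Taylor. Harmonic inversion of time signals and its applications. \emph{Journal of Chemical Physics}, 107, 1997.

\bibitem{Druskin} V.~Druskin, A.~V. Mamonov, A.~E. Thaler, and M.~Zaslavsky. Direct, nonlinear inversion algorithm for hyperbolic problems via projection-based model reduction. \emph{SIAM Journal on Imaging Sciences}, 9, 2016.

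\bibitem{PalVaid} P.~Pal and P.~P. Vaidyanathan. Nested arrays: A novel approach to array processing with enhanced degrees of freedom. \emph{IEEE Transactions on Signal Processing}, 58, 2010.

\bibitem{QiaoPal} H.~Qiao and P.~Pal. Gridless line spectrum estimation and low-rank Toeplitz matrix compression using structured samplers: A regularization-free approach. \emph{IEEE Transactions on Signal Processing}, 65, 2017.

\bibitem{HRS} M.~H\"ugel, H.~Rauhut, and T.~Strohmer. Remote sensing via $\ell_1$-minimization. \emph{Foundations of Computational Mathematics}, 14, 2014.

\bibitem{Lawrence} H.~Lawrence, J.~Li, C.~Musco, and C.~Musco. Low-rank Toeplitz matrix estimation via random ultra-sparse rulers. In \emph{ICASSP}, 2020.

\bibitem{Eldar} Y.~C. Eldar, J.~Li, C.~Musco, and C.~Musco. Sample efficient Toeplitz covariance estimation. In \emph{SODA}, 2020. arXiv:1905.05643.

\bibitem{Kapralov} M.~Kapralov, H.~Lawrence, M.~Makarov, C.~Musco, and K.~Sheth. Toeplitz low-rank approximation with sublinear query complexity. In \emph{SODA}, 2023. arXiv:2211.11328.

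\bibitem{MuscoSheth} C.~Musco and K.~Sheth. Sublinear time low-rank approximation of Toeplitz matrices. In \emph{SODA}, 2024. arXiv:2404.13757.

\bibitem{Bonsall} F.~F. Bonsall. Boundedness of Hankel matrices. \emph{Journal of the London Mathematical Society}, 29, 1984.

\bibitem{Rochberg} R.~Rochberg. Toeplitz and Hankel operators on the Paley--Wiener space. \emph{Integral Equations and Operator Theory}, 10, 1987.

\bibitem{IK} P.~Indyk and M.~Kapralov. Sample-optimal Fourier sampling in any constant dimension. In \emph{FOCS}, 2014.

\bibitem{Cadzow} J.~A. Cadzow. Signal enhancement: A composite property mapping algorithm. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 36, 1988.

\bibitem{FD} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

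\end{thebibliography}
\end{document}
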